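\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\Fgap}{F_\beta^{\mathrm{gap}}}

\title[A short proof of universality for eigenvalue algorithms]{A short proof of universality for eigenvalue algorithms on sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Deift--Trogdon limit theorem for the number of steps that the power method, the inverse power method and the unshifted QR algorithm take to compute an extreme eigenvalue of an $N\times N$ sample covariance matrix. As in their work, the data matrix has independent standardized entries with subexponential tails and limiting aspect ratio in $(0,1)$. One deterministic estimate treats all three algorithms. From random matrix theory we use only the limit laws of finitely many extreme eigenvalues and eigenvector projections. The proof applies to every tolerance $\epsilon=o(N^{-7/6})$, which includes the original range. In an appendix we use the isotropic local law to reach $\epsilon\le N^{-2/3-\sigma}$ for any fixed $\sigma>0$.
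\end{abstract}

\maketitle

\section{Introduction}

This paper gives a new proof of the universality theorem of Deift and Trogdon \cite{DT} for the halting times of the power method (P), the inverse power method (IP) and the unshifted QR algorithm. The theorem concerns the computation of an extreme eigenvalue of a large sample covariance matrix to a small tolerance $\epsilon$. It says that the rescaled halting time converges in distribution to the reciprocal of the first gap of the stochastic Airy operator.

Universality of halting times was discovered experimentally by Pfrang, Deift and Menon \cite{PDM}, and was then observed for many other algorithms in \cite{DMOT}. Deift and Trogdon proved it for the computation of the top eigenvalue by the Toda algorithm \cite{Toda}, and adapted that proof to P, IP and QR in \cite{DT}.

Our argument runs as follows. Each algorithm is a power iteration with $H$ or $H^{-1}$. The squared coordinates of the current unit vector in an eigenbasis form a probability vector $(p_n)$, and the mass $p_1$ on the desired eigenvector never falls below its initial value, which is of order $1/N$. Let $g$, which is of order $N^{-2/3}$, be the gap between the logarithms of the two extreme eigenvalues. The quantity that the algorithm compares with $\epsilon^2$ is comparable to a variance, so it is at least a constant times $g^2p_1(1-p_1)$. If $\epsilon^2\ll g^2/N$, the algorithm therefore cannot stop until $p_1\ge 1/2$. From then on a single term of the variance bounds the halting time $\tau$ from below. A direct upper bound matches it, and $g\tau-\log(g/\epsilon)$ is bounded in probability. The limit theorem follows.

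\subsection{Relation to previous work}

The proofs in \cite{DT,Toda} work in continuous time. They split the error function into two parts, confine the halting time to an a priori interval, bound a derivative from below on that interval, and compare the halting time with an explicit approximation by the mean value theorem. They use rigidity of the eigenvalues, delocalization of all eigenvectors, and a separation condition on the third eigenvalue which is removed by a further limit. In \cite[Section~6]{DT} this takes twelve lemmas, seven of them imported from \cite{Toda}, and QR and IP are estimated separately. The Toda theorem is also the subject of the monograph \cite{DDTT}; our comparison is with the two papers.

Here Lemmas~\ref{l:variance} and~\ref{l:halt} replace all of these steps. Rigidity and uniform delocalization are not invoked, although local laws do underlie the two limit theorems that we quote. The saving comes partly from asking for less precision. The method of \cite{DT} locates $\tau$ to within $o(N^{2/3})$ and ours to within $O(N^{2/3})$, while the theorem needs only $o(N^{2/3}\log N)$.

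Several ingredients are borrowed. The spectral formulae for the error functions, the role of the first gap, and the device of cutting a spectral sum at a multiple of that gap come from \cite{DT,Toda}. The link between QR and inverse iteration is classical \cite{Watkins}. The lower bound $g^2p_1(1-p_1)$ is a one-vector form of the $\sin 2\theta$ inequality of Davis and Kahan \cite{DK}. Bounding the iteration count of the power method by a logarithmic eigenvalue gap, and then making the matrix random, goes back to Kostlan \cite{Kostlan}; see also \cite{AL}. Those works stop the iteration by the true angle to the eigenvector, so that the question of stopping too early does not arise.

\subsection{Open questions}

For the Toda algorithm, Deift and Trogdon asked whether the exponent $5/3$ in their restriction on $\epsilon$ can be lowered to $2/3$ \cite[footnote~5]{Toda}. Appendix~\ref{a:range} answers the corresponding question for P, IP and QR on sample covariance matrices. We do not treat $\epsilon$ of order $N^{-2/3}$, where further eigenvalues should enter the limit. Nor do we treat the time of first deflation studied in \cite{PDM}, since our QR stopping rule involves only the last row.

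\section{Main results}

Throughout, the tolerance $\epsilon=\epsilon_N>0$ is deterministic.

\begin{condition}\label{c:eps}
$N^{7/6}\epsilon\to0$ as $N\to\infty$.
\end{condition}

This holds under the assumption of \cite{DT}, namely $\log\epsilon^{-1}/\log N\ge 5/3+\sigma/2$ with $\sigma>0$ fixed. No lower bound on $\epsilon$ is imposed.

Let $H$ be positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_N$, and let $v$ be a unit vector. The QR iterates are given by $X_0=H$, $X_j=Q_jR_j$ and $X_{j+1}=R_jQ_j$, where $Q_j$ is unitary and $R_j$ is upper triangular with positive diagonal. The two power methods produce
\[
\lambda_{\mathrm P,j}=\frac{\langle v,H^{2j+1}v\rangle}{\langle v,H^{2j}v\rangle},\qquad
\lambda_{\mathrm{IP},j}=\frac{\langle v,H^{-2j}v\rangle}{\langle v,H^{-2j-1}v\rangle},
\]
where $\langle v,u\rangle=v^*u$. The halting times are those of \cite{DT}:
\begin{align*}
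\tau_{\mathrm{QR}}&=\min\Big\{j\ge0:\ \sum_{n<N}|[X_j]_{Nn}|^2\le\epsilon^2\Big\},\\
\tau_{\mathrm P}&=\min\{j\ge0:\ |\lambda_{\mathrm P,j+1}-\lambda_{\mathrm P,j}|\le\epsilon^2\},\\
\tau_{\mathrm{IP}}&=\min\{j\ge0:\ |\lambda^{-1}_{\mathrm{IP},j+1}-\lambda^{-1}_{\mathrm{IP},j}|\le\epsilon^2\}.
\end{align*}
Our random matrices are singular with probability tending to zero, and on that event any convention may be used. The ensembles and the constants $d$ and $\lambda_\pm$ are specified in Definition~\ref{d:scm}, and $\Fgap$ in Definition~\ref{d:F}.

\begin{theorem}[Universality]\label{t:main}
Let $H$ be a real $(\beta=1)$ or complex $(\beta=2)$ sample covariance matrix, let $v$ be a deterministic or random unit vector independent of $H$, and assume Condition~\ref{c:eps}. Let $(\tau,\lambda_*)$ be any of the pairs $(\tau_{\mathrm{QR}},\lambda_-)$, $(\tau_{\mathrm{IP}},\lambda_-)$, $(\tau_{\mathrm P},\lambda_+)$. Then for every $t\in\mathbb R$
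\[
\lim_{N\to\infty}\PP\left(\frac{\tau}{2^{-7/6}\lambda_*^{1/3}d^{-1/2}N^{2/3}\big(\log\epsilon^{-1}-\frac23\log N\big)}\le t\right)=\Fgap(t).
\]
\end{theorem}

The same estimates give the order of the error at the halting time. For random variables $Y_N$ and numbers $y_N>0$ we write $Y_N\asymp y_N$ if
\[
\lim_{R\to\infty}\liminf_{N\to\infty}\PP(R^{-1}\le Y_N/y_N\le R)=1 .
\]
This relation is preserved by finite sums, products and quotients.

\begin{proposition}\label{p:error}
Under the assumptions of Theorem~\ref{t:main}, each of
\[
|[X_{\tau_{\mathrm{QR}}}]_{NN}-\lambda_1|,\qquad|\lambda_{\mathrm{IP},\tau_{\mathrm{IP}}}-\lambda_1|,\qquad|\lambda_{\mathrm P,\tau_{\mathrm P}}-\lambda_N|
\]
is $\asymp N^{2/3}\epsilon^2$.
\end{proposition}

In particular the errors are, in probability, much smaller than $\epsilon$ and much larger than $\epsilon^2$, which is \cite[Proposition~1]{DT}.

Section~\ref{s:rmt} states the random matrix input, Section~\ref{s:alg} puts the three algorithms in a common form, and Section~\ref{s:proof} proves Theorem~\ref{t:main}. Appendix~\ref{a:error} proves Proposition~\ref{p:error}, and Appendix~\ref{a:range} enlarges the range of $\epsilon$. Neither appendix is needed for Theorem~\ref{t:main}.

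\section{Results from random matrix theory}\label{s:rmt}

\begin{definition}[Sample covariance matrix (SCM)]\label{d:scm}
Fix $d\in(0,1)$, and put $M=\lfloor N/d\rfloor$ and $\lambda_\pm=(1\pm\sqrt d)^2$. An SCM is a matrix $H=V^*V/M$, where $V$ is $M\times N$ with independent entries such that, for a fixed $\nu>0$,
\[
\mathbb EV_{ij}=0,\qquad\mathbb E|V_{ij}|^2=1,\qquad\PP(|V_{ij}|>x)\le\nu^{-1}e^{-x^\nu}\quad(x>1).
\]
The entries are either real $(\beta=1)$, or complex with $\mathbb EV_{ij}^2=0$ $(\beta=2)$.
\end{definition}

Let $u_1,\dots,u_N$ be orthonormal eigenvectors of $H$ for $\lambda_1,\dots,\lambda_N$. Let $\Lambda_1,\Lambda_2,\dots$ be the eigenvalues of the stochastic Airy operator with parameter $\beta$, normalized as in \cite{RRV}. Almost surely \cite[Proposition~3.5]{RRV},
\begin{equation}\label{e:airy}
\Lambda_1<\Lambda_2<\cdots\qquad\text{and}\qquad\Lambda_k\to\infty .
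\end{equation}
The points $-\Lambda_k$ form the Airy point process. We quote two limit theorems, from the sources that are also used in \cite{DT}.

\begin{theorem}[Edge eigenvalues]\label{t:values}
For an SCM and each fixed $k$, both
\[
\lambda_-^{-2/3}d^{-1/2}N^{2/3}(\lambda_n-\lambda_-)_{n\le k}\quad\text{and}\quad
\lambda_+^{-2/3}d^{-1/2}N^{2/3}(\lambda_+-\lambda_{N+1-n})_{n\le k}
\]
converge in distribution to $(\Lambda_n)_{n\le k}$.
\end{theorem}

This is \cite[Corollary~1.2 and Remark~1.4]{PY}. The limit is identified in \cite[Theorems~I.2.2 and~I.2.3]{FS} and \cite[Theorem~1.4]{RRV}. We have replaced $N/M$ by $d$, which is allowed since they differ by $O(1/N)$.

\begin{theorem}[Edge eigenvectors]\label{t:vectors}
Let $H$ be an SCM, fix $n$, and let $v=v_N$ be any deterministic unit vectors, real if $\beta=1$. Then $N|\langle v,u_n\rangle|^2$ and $N|\langle v,u_{N+1-n}\rangle|^2$ each converge in distribution to $|G_\beta|^2$, where $G_\beta$ is a standard real $(\beta=1)$ or complex $(\beta=2)$ Gaussian variable.
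\end{theorem}

This is \cite[Theorem~8.3 and Remark~8.4]{BKYY}. See Section~2.1 of that paper for the two edges, and Section~1.3 for the extension to complex entries. We need only the following consequence: for fixed $n$ and any unit vector $v$ independent of $H$,
\begin{equation}\label{e:proj}
|\langle v,u_n\rangle|^2\asymp N^{-1},\qquad|\langle v,u_{N+1-n}\rangle|^2\asymp N^{-1}.
\end{equation}
Indeed, $\PP(R^{-1}\le N|\langle v,u_n\rangle|^2\le R)$ has the same limit along every deterministic sequence $v_N$. It therefore converges uniformly in $v$, and we may condition on $v$. The other edge is identical.\footnote{If $H$ is real and $v$ is complex, then $|\langle v,u_n\rangle|^2$ is a convex combination of the same quantities for the normalized real and imaginary parts of $v$, so \eqref{e:proj} still holds.}

\begin{definition}\label{d:F}
$\Fgap(t)=\PP\big(2^{7/6}/(\Lambda_2-\Lambda_1)\le t\big)$.
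\end{definition}

This function is continuous. The two-point correlation measure of the Airy process has a density off the diagonal \cite[Section~I.4]{FS}, so for each $r>0$ there is almost surely no pair of points at distance exactly $r$.

\begin{remark}
By Theorem~\ref{t:values}, $\Fgap$ is the limiting distribution function of
\[
\big[2^{-7/6}N^{2/3}\lambda_+^{-2/3}d^{-1/2}(\lambda_N-\lambda_{N-1})\big]^{-1},
\]
as in \cite[Definition~3]{DT}. That definition also writes the limit as $1/(\Lambda_2-\Lambda_1)$, which requires absorbing $2^{-7/6}$ into the $\Lambda_k$. The power of $2$ is only a convention: deleting it from both Theorem~\ref{t:main} and Definition~\ref{d:F} gives an equivalent statement.
\end{remark}

\section{Fundamentals of the algorithms}\label{s:alg}

In this section $H$ is a fixed positive-definite matrix. Put $A=H$ for P, and $A=H^{-1}$ for IP and QR. For QR, take $v=e_N$, the last coordinate vector. Let $a_1\ge\dots\ge a_N$ be the eigenvalues of $A$, and let $w_1,\dots,w_N$ be the squared moduli of the coordinates of $v$ in the corresponding eigenbasis. Thus $\sum w_n=1$. Assume $w_1>0$, and set
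\[
x_n=\log(a_1/a_n),\qquad g=x_2,\qquad q_j=A^jv/\|A^jv\|.
\]
The squared moduli of the coordinates of $q_j$ are
\[
p_n=p_n(j)=\frac{w_ne^{-2jx_n}}{\sum_mw_me^{-2jx_m}}.
\]
Since $0=x_1\le x_2\le\cdots$, the denominator is at most $1$, and
\begin{equation}\label{e:p}
w_1\le p_1\le1,\qquad p_n=p_1\frac{w_n}{w_1}e^{-2jx_n}.
\end{equation}
Let $E(j)$ be the quantity that the algorithm compares with $\epsilon^2$ at step $j$, so that $\tau=\min\{j:E(j)\le\epsilon^2\}$.

\subsection{The power and inverse power methods}

Both $\lambda_{\mathrm P,j}$ and $\lambda_{\mathrm{IP},j}^{-1}$ have the form $\langle q_j,Aq_j\rangle=\sum p_na_n$. One step multiplies $p_n$ by $a_n^2$ and renormalizes. Hence
\begin{equation}\label{e:EP}
E(j)=\left|\frac{\sum p_na_n^3}{\sum p_na_n^2}-\sum p_na_n\right|
=\sum_{m<n}p_mp_n(a_m-a_n)^2\,\frac{a_m+a_n}{\sum_l p_la_l^2}.
\end{equation}

\subsection{The QR algorithm}

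Let $U_0=I$ and $U_{j+1}=U_jQ_j$. Then $X_j=U_j^*HU_j$, and $X_j=X_j^*=R_j^*Q_j^*$ gives $HU_{j+1}=U_jR_j^*$. Since $R_j^*e_N$ is a positive multiple of $e_N$, induction shows that $U_je_N=q_j$. Therefore $[X_j]_{NN}=\langle q_j,Hq_j\rangle$, and
\begin{equation}\label{e:EQR}
E(j)=\|Hq_j\|^2-\langle q_j,Hq_j\rangle^2=\sum_{m<n}p_mp_n(a_m^{-1}-a_n^{-1})^2 .
\end{equation}

\subsection{A common estimate}

\begin{lemma}\label{l:variance}
Suppose that the spectrum of $H$ lies in $[1/b,b]$, and let $K=2b^5$. For each of the three algorithms and all $j\ge0$,
\begin{equation}\label{e:E}
K^{-1}p_1\sum_{n\ge2}p_nx_n^2\le E(j)\le K\sum_{n\ge2}p_nx_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
Both $|a_m-a_n|$ and $|a_m^{-1}-a_n^{-1}|$ are within a factor $b$ of $|x_m-x_n|$. The last fraction in \eqref{e:EP} lies in $[2b^{-3},2b^3]$. So $E(j)$ is within a factor $K$ of the variance
\[
\sum_{m<n}p_mp_n(x_m-x_n)^2=\sum p_nx_n^2-\Big(\sum p_nx_n\Big)^2 .
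\]
For the lower bound keep the terms with $m=1$ on the left. For the upper bound drop the last term on the right.
\end{proof}

\section{Proof of the main theorem}\label{s:proof}

\subsection{The deterministic estimate}

Let $W=\sum_{n:\,x_n<2g}w_n$ be the initial mass near the edge. If $g>0$ then $W\ge w_1$.

\begin{lemma}\label{l:halt}
In the setting of Lemma~\ref{l:variance}, suppose that $2K\epsilon^2\le w_1g^2$. Then $\tau$ is finite, $p_1(\tau)\ge1/2$, and
\begin{equation}\label{e:halt}
\frac{w_2}{4Kw_1}\le\frac{\epsilon^2}{g^2}\,e^{2g\tau}\le e^{2g}\,\frac{4KW}{w_1}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $j$ be the least integer such that
\[
e^{2gj}\ge\frac{4KWg^2}{w_1\epsilon^2}.
\]
By hypothesis the right-hand side is at least $8/w_1>e^2$. Hence $gj\ge1$ and $4e^{-2gj}\le W$. In particular $x^2e^{-2jx}$ is decreasing for $x\ge g$. Use \eqref{e:E} and \eqref{e:p}, and separate the terms with $x_n<2g$ from the rest:
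\[
E(j)\le\frac K{w_1}\sum_{n\ge2}w_nx_n^2e^{-2jx_n}
\le\frac K{w_1}\big(Wg^2e^{-2gj}+4g^2e^{-4gj}\big)
\le\frac{2KW}{w_1}g^2e^{-2gj}\le\epsilon^2 .
\]
Thus $\tau\le j$, and the minimality of $j$ gives the upper bound.

\emph{Lower bound.} At $j=\tau$, by \eqref{e:E}, the hypothesis and \eqref{e:p},
\[
g^2p_1(1-p_1)\le K\epsilon^2\le\tfrac12g^2w_1\le\tfrac12g^2p_1 .
\]
So $p_1\ge1/2$. Now keep only the term $n=2$ on the left of \eqref{e:E}:
\begin{equation}\label{e:oneterm}
K\epsilon^2\ge g^2p_1p_2=g^2p_1^2\,\frac{w_2}{w_1}e^{-2g\tau}\ge\frac{w_2}{4w_1}\,g^2e^{-2g\tau}.
\end{equation}
This is the lower bound.
\end{proof}

\subsection{The limit}

Write
\[
c_N=\lambda_*^{1/3}d^{-1/2}N^{2/3},\qquad L_N=\log\epsilon^{-1}-\tfrac23\log N .
\]

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $b$ with $1/b<\lambda_-<\lambda_+<b$. By Theorem~\ref{t:values}, the spectrum of $H$ lies in $[1/b,b]$ with probability tending to one. We have $x_n=\log(\lambda_n/\lambda_1)$ for QR and IP, and $x_n=\log(\lambda_N/\lambda_{N+1-n})$ for P. Linearizing the logarithm at $\lambda_*$, the same theorem gives, for fixed $k$,
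\begin{equation}\label{e:x}
c_N(x_n)_{n\le k}\longrightarrow(\Lambda_n-\Lambda_1)_{n\le k}\quad\text{in distribution}.
\end{equation}
In particular $g\asymp N^{-2/3}$. By \eqref{e:proj}, $w_n\asymp N^{-1}$ for each fixed $n$.

It follows that $W\asymp N^{-1}$ as well. Indeed, $w_1\le W\le w_1+\dots+w_k$ when $x_k>2g>0$, and
\[
\limsup_{N\to\infty}\PP(x_k\le2g)\le\PP\big(\Lambda_k-\Lambda_1\le2(\Lambda_2-\Lambda_1)\big),
\]
which tends to zero as $k\to\infty$ by \eqref{e:airy}.

Since $w_1g^2\asymp N^{-7/3}$, Condition~\ref{c:eps} shows that Lemma~\ref{l:halt} applies with probability tending to one. Both outer members of \eqref{e:halt} are $\asymp1$, so
\begin{equation}\label{e:tight}
e^{g\tau}\asymp N^{-2/3}\epsilon^{-1}=e^{L_N}.
\end{equation}
As $L_N\to\infty$, this implies $g\tau/L_N\to1$ in probability. By \eqref{e:x},
\begin{equation}\label{e:limit}
\frac{\tau}{c_NL_N}=\frac{g\tau}{L_N}\cdot\frac1{c_Ng}\longrightarrow\frac1{\Lambda_2-\Lambda_1}\quad\text{in distribution}.
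\end{equation}
Multiplying by $2^{7/6}$ and using the continuity of $\Fgap$ completes the proof.
\end{proof}

\appendix

\section{Error analysis}\label{a:error}

\begin{proof}[Proof of Proposition~\ref{p:error}]
Work on the event where Lemma~\ref{l:halt} applies, and take $j=\tau$. The errors of QR, IP and P are, respectively,
\[
\sum p_n(a_n^{-1}-a_1^{-1}),\qquad\frac{\sum p_n(a_1-a_n)}{a_1\sum p_na_n},\qquad\sum p_n(a_1-a_n).
\]
Each is within a factor $b^3$ of $\sum p_nx_n$. Since $p_1\ge1/2$, \eqref{e:p} and \eqref{e:E} give
\[
\frac{w_2}{2w_1}\,ge^{-2g\tau}\le gp_2\le\sum p_nx_n\le\frac1g\sum p_nx_n^2\le\frac{2K\epsilon^2}{g}.
\]
By \eqref{e:tight}, both outer members are $\asymp N^{2/3}\epsilon^2$.
\end{proof}

\section{Larger tolerances}\label{a:range}

The factor $L_N$ is positive only for $\epsilon<N^{-2/3}$. With one more input we reach this exponent.

\begin{theorem}\label{t:range}
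Theorem~\ref{t:main} remains true if Condition~\ref{c:eps} is replaced by $\epsilon\le N^{-2/3-\sigma}$ for a fixed $\sigma>0$.
\end{theorem}

The input is the isotropic local Marchenko--Pastur law \cite[Theorem~2.4 and Lemma~3.3]{BEKYY} at the single point $z=\lambda_*+\mathrm iN^{-2/3}$. There the imaginary part of the limiting Stieltjes transform and the error parameter of the law are both $O(N^{-1/3})$. The law thus gives, for every $s>0$,
\begin{equation}\label{e:local}
\PP\big(\operatorname{Im}\langle v,(H-z)^{-1}v\rangle>N^{-1/3+s}\big)\to0
\end{equation}
uniformly in deterministic unit vectors $v$. By conditioning, \eqref{e:local} also holds for random $v$ independent of $H$.

\begin{proof}
The choice of $b$, the limit \eqref{e:x} and the relations $w_1,w_2\asymp N^{-1}$ did not involve $\epsilon$, so they remain available. In place of $W$ we use
\[
\Theta=\sum_{n\ge2}\frac{w_n}{w_1}\,\frac{g^2}{x_n^2}.
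\]
Let $\mu_n$ be the eigenvalue of $H$ that corresponds to $a_n$. For $n\ge2$ we have $|\mu_n-z|\le bx_n+|\mu_1-z|\le Dx_n$, where $D=b+|\mu_1-z|/g\asymp1$ by Theorem~\ref{t:values}. Hence
\[
\Theta\le\frac{D^2g^2}{w_1}\sum_n\frac{w_n}{|\mu_n-z|^2}
=\frac{D^2g^2N^{2/3}}{w_1}\operatorname{Im}\langle v,(H-z)^{-1}v\rangle .
\]
The last fraction is $\asymp N^{1/3}$. By \eqref{e:local}, $\PP(\Theta\le N^s)\to1$ for every $s>0$.

If $gj\ge2$, then $x^4e^{-2jx}$ is decreasing for $x\ge g$, so \eqref{e:E} and \eqref{e:p} give $E(j)\le K\Theta g^2e^{-2gj}$. Therefore
\begin{equation}\label{e:upper}
e^{2g\tau}\le e^{2g}\max\{e^4,\ K\Theta g^2/\epsilon^2\}.
\end{equation}
At $j=\tau$, the Cauchy--Schwarz inequality, \eqref{e:E} and \eqref{e:p} give
\[
(1-p_1)^2\le\Big(\sum_{n\ge2}p_nx_n^2\Big)\Big(\sum_{n\ge2}\frac{p_n}{x_n^2}\Big)
\le\frac{K\epsilon^2}{p_1}\cdot\frac{p_1\Theta}{g^2}=\frac{K\Theta\epsilon^2}{g^2}.
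\]
This tends to zero in probability, because $\epsilon^2\le N^{-4/3-2\sigma}$. So $p_1(\tau)\ge1/2$, and hence \eqref{e:oneterm} holds, with probability tending to one. Together \eqref{e:oneterm} and \eqref{e:upper} show that $(g\tau-L_N)/\log N\to0$ in probability. Since $L_N\ge\sigma\log N$, we get $g\tau/L_N\to1$ in probability, and \eqref{e:limit} follows as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} D.~Amelunxen and M.~Lotz, \emph{Average-case complexity without the black swans}, J. Complexity \textbf{41} (2017), 82--101.

\bibitem{BEKYY} A.~Bloemendal, L.~Erd\H{o}s, A.~Knowles, H.-T.~Yau and J.~Yin, \emph{Isotropic local laws for sample covariance and generalized Wigner matrices}, Electron. J. Probab. \textbf{19} (2014), no.~33. arXiv:1308.5729.

\bibitem{BKYY} A.~Bloemendal, A.~Knowles, H.-T.~Yau and J.~Yin, \emph{On the principal components of sample covariance matrices}, Probab. Theory Related Fields \textbf{164} (2016), 459--552. Numbering as in arXiv:1404.0788.

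\bibitem{DK} C.~Davis and W.~M.~Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal. \textbf{7} (1970), 1--46.

\bibitem{DDTT} P.~Deift, G.~Dubach, C.~Tomei and T.~Trogdon, \emph{The Toda Lattice and Universality for the Computation of the Eigenvalues of a Random Matrix}, Cambridge University Press, 2025.

\bibitem{DMOT} P.~Deift, G.~Menon, S.~Olver and T.~Trogdon, \emph{Universality in numerical computations with random data}, Proc. Natl. Acad. Sci. USA \textbf{111} (2014), 14973--14978.

\bibitem{DT} P.~Deift and T.~Trogdon, \emph{Universality for eigenvalue algorithms on sample covariance matrices}, arXiv:1701.01896 (2017).

\bibitem{Toda} P.~Deift and T.~Trogdon, \emph{Universality for the Toda algorithm to compute the largest eigenvalue of a random matrix}, Comm. Pure Appl. Math. \textbf{71} (2018), 505--536. Numbering as in arXiv:1604.07384.

\bibitem{FS} O.~N.~Feldheim and S.~Sodin, \emph{A universality result for the smallest eigenvalues of certain sample covariance matrices}, Geom. Funct. Anal. \textbf{20} (2010), 88--123. arXiv:0812.1961.

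\bibitem{Kostlan} E.~Kostlan, \emph{Complexity theory of numerical linear algebra}, J. Comput. Appl. Math. \textbf{22} (1988), 219--230.

\bibitem{PDM} C.~W.~Pfrang, P.~Deift and G.~Menon, \emph{How long does it take to compute the eigenvalues of a random symmetric matrix?}, MSRI Publ. \textbf{65} (2014), 411--442.

\bibitem{PY} N.~S.~Pillai and J.~Yin, \emph{Universality of covariance matrices}, Ann. Appl. Probab. \textbf{24} (2014), 935--1001.

\bibitem{RRV} J.~A.~Ram\'{\i}rez, B.~Rider and B.~Vir\'ag, \emph{Beta ensembles, stochastic Airy spectrum, and a diffusion}, J. Amer. Math. Soc. \textbf{24} (2011), 919--944. arXiv:math/0607331.

\bibitem{Watkins} D.~S.~Watkins, \emph{Understanding the QR algorithm}, SIAM Rev. \textbf{24} (1982), 427--440.

\end{thebibliography}

\end{document}
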